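# The Complexity of Kth Partial MAP in Every Dense, Non-Degenerate Two-Layer Probabilistic Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kth Partial MAP problem asks for the $k$th most probable explanation of given evidence in a probabilistic network with unobserved intermediate nodes. Kwisthout, Bodlaender and van der Gaag proved it $\mathsf{FP}^{\mathsf{PP}^{\mathsf{PP}}}$-complete by designing a network for each input. We show that the network can be prescribed in advance. Take any binary two-layer network of bounded in-degree with $n$ roots, in which $n^{1+\varepsilon}$ pairs of roots share a child. Suppose that its probabilities are bounded away from 0 and 1, and that its arcs have non-negligible influence. Then every function in $\mathsf{FP}^{\mathsf{PP}^{\mathsf{PP}}}$, on inputs of length up to a small power of $n$, is computed by one Kth Partial MAP query to that network. The reduction reads the network and places evidence in both layers, but it changes no arc and no probability. The result covers random tables, and also networks in which a most probable assignment to any set of roots can be found in $\mathsf{FP}^{\mathsf{PP}}$.

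## 1 Introduction

A decision-support system typically contains a single probabilistic network, which is built once and then consulted for many cases. In diagnostic applications such a network often has two layers, with possible causes above and observable findings below; the QMR-DT model for internal medicine is a well-known example [1]. Its arcs and probabilities come from experts or from data. What varies from case to case is the evidence.

A user of such a system may want more than the single best explanation. Kwisthout, Bodlaender and van der Gaag [2], following Kwisthout [3], studied the problem of finding the $k$th best one. They showed it to be $\mathsf{FP}^{\mathsf{PP}}$-complete when all unobserved nodes belong to the explanation (Kth MPE), and $\mathsf{FP}^{\mathsf{PP}^{\mathsf{PP}}}$-complete when intermediate nodes are allowed (Kth Partial MAP). The second proof uses a network that mirrors a Boolean formula, with deterministic nodes and with exponentially small probabilities that fix the order of the explanations. It therefore says nothing about a network whose graph and numbers were chosen by someone else.

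Related hardness results also leave part of the network to the reduction. Park and Darwiche [4] proved that the decision variant of Partial MAP is $\mathsf{NP}^{\mathsf{PP}}$-complete for specially built networks of depth two with probabilities near $\frac12$. Chandrasekaran, Srebro and Harsha [5] showed, under suitable hypotheses, that inference is hard on every family of graphs of unbounded treewidth, but their reduction selects the parameters. In dichotomy theorems such as that of Bulatov and Grohe [6], the parameters are prescribed and the reduction selects the graph. Soltanalian [7] recently showed that hardness of verification survives parameter noise in neural networks, again for a base network designed by the reduction.

In this paper, both the graph and the probabilities are prescribed. We show that *every* sufficiently large network with a dense, non-degenerate two-layer part can answer $\mathsf{FP}^{\mathsf{PP}^{\mathsf{PP}}}$ questions with a single Kth Partial MAP query. The explanation nodes and the rank $k$ depend only on the network and the input length, so the input is carried by the evidence alone. To our knowledge, no earlier hardness result for this problem applies to a prescribed network.

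The main obstacle is that a prescribed network may express positive interactions only. In such a network even the best explanation can be found in $\mathsf{FP}^{\mathsf{PP}}$, so a gate-by-gate simulation as in [2,4] cannot be expected to work. We first prove that the $k$th explanation nevertheless has the full complexity in models with positive interactions. We then show that evidence can reproduce any such model, with exponentially small error, inside the given network.

Section 2 contains the definitions and a complete selection problem. Section 3 treats models with positive interactions. Section 4 proves the main theorem and examines its hypotheses, and Section 5 lists open questions.

## 2 Definitions

### 2.1 Probabilistic Networks

A probabilistic network $\mathcal B$ consists of a directed acyclic graph and a conditional probability table for each node. The product of the tables defines the distribution $\Pr$. All our variables take values in $\{0,1\}$, and all probabilities are rational. We write $|\mathbf x|$ for the number of ones in an assignment $\mathbf x$.

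Throughout, we fix an integer $d\ge2$ and a rational $0<\varepsilon\le1$. Constants may depend on both. A *cause* is a root node. A *finding* is a node with between 2 and $d$ parents, all of which are causes. The network may contain other nodes as well; they play no role.

Let $\gamma$ be the reciprocal of an integer that is at least 2 and is given in unary. A cause is *$\gamma$-regular* if its prior lies in $[\gamma,1-\gamma]$. A finding $F$ is *$\gamma$-regular* if two conditions hold:

1. All entries of its table lie in $[\gamma,1-\gamma]$.
2. For all distinct parents $X,Y$ and all values of the other parents, the resulting table $p(x,y)=\Pr(F=1\mid x,y,\ldots)$ has $|p(1,y)-p(0,y)|\ge\gamma$ for at least one $y$.

For a finding with two parents, the second condition just says that neither arc is nearly redundant. A network with $n$ causes is *$(\varepsilon,\gamma)$-dense* if at least $n^{1+\varepsilon}$ unordered pairs of $\gamma$-regular causes have a $\gamma$-regular finding as a common child.

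Our running example $\mathcal B_{\rm ex}$ has $n$ causes with uniform priors and one finding for each pair of causes, with
$$p(0,0)=p(1,1)=\tfrac12,\qquad p(0,1)=\tfrac1{10},\qquad p(1,0)=\tfrac9{10}.$$
For large $n$ it is $(\frac12,\frac1{10})$-dense.

### 2.2 The $k$th Most Probable Explanation Problems

KTH PARTIAL MAP

**Instance:** A network $\mathcal B$ and a *query* $(\mathbf M,\mathbf e,k)$. Here $\mathbf M$ is a set of explanation nodes, $\mathbf e$ assigns values to some other nodes, and $k\le2^{|\mathbf M|}$ is a positive integer in binary. All remaining nodes are intermediate.

**Output:** The $k$th assignment $\mathbf m$ to $\mathbf M$ in decreasing order of $\Pr(\mathbf m,\mathbf e)$, with ties broken lexicographically.

An assignment has *strict rank $k$* for a function if exactly $k-1$ assignments have a larger value and no other assignment has the same value. Our reductions produce strict ranks, so the rule for ties does not matter.

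An *attractive model*, also called a ferromagnetic Ising model with local fields, is a function
$$W(\mathbf x)=\exp\Big(\sum_i h_ix_i+\sum_{i<j}J_{ij}x_ix_j\Big),\qquad J_{ij}\ge0,$$
on $\{0,1\}^s$. It is given by the rational numbers $e^{h_i}$ and $e^{J_{ij}}$. For an assignment $\mathbf m$ to some of the variables, $W(\mathbf m)$ denotes the sum of $W$ over the others.

ATTRACTIVE KTH PARTIAL MAP

**Instance:** An attractive model $W$, a subset $\mathbf M$ of its variables, and a positive integer $k\le2^{|\mathbf M|}$.

**Output:** The $k$th assignment to $\mathbf M$ in decreasing order of $W(\mathbf m)$, with ties broken lexicographically.

### 2.3 Complexity Classes and Complete Problems

As in [2], hardness refers to polynomial-time one-Turing reductions, which make one query and then decode its answer. We use two standard facts.

- Every language in $\mathsf{PP}^{\mathsf{PP}}$ can be defined by comparing a polynomial-time computable threshold with the number of strings $u$, of a given polynomial length, such that $(z,u)\in A$. Here $z$ is the input and $A\in\mathsf{PP}$ (Torán [8]).
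- The class $\mathsf{GapP}$ of differences of $\#\mathsf P$ functions contains $\mathsf{FP}$ and is closed under subtraction and multiplication [9].

Our starting point is a selection problem. The lemma below adapts Toda's characterisation of $\mathsf{FP}^{\mathsf{PP}}$ by order statistics [10] and the exact-count device of KthNumSat [2]. We prove it because we need this particular form.

**Lemma 1.** *Let $f\in\mathsf{FP}^{\mathsf{PP}^{\mathsf{PP}}}$. From an input $\omega$ one can compute in polynomial time integers $r,k_0$, depending only on the length of $\omega$, and a Boolean circuit $\Phi(\mathbf m,\mathbf y)$ with $\mathbf m\in\{0,1\}^{2r}$, with the following property. Put $N(\mathbf m)=\#\{\mathbf y:\Phi(\mathbf m,\mathbf y)=1\}$. Among the assignments with $|\mathbf m|=r$, some $\mathbf m^*$ has strict rank $k_0$ for $N$, and $f(\omega)$ is computable in polynomial time from $\omega$ and $\mathbf m^*$.*

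*Proof.* By the first fact, the transducer for $f$ may ask its oracle for counts. After clocking and padding, there are a set $A\in\mathsf{PP}$ and polynomials $D,\mu$ in the length of $\omega$ such that $f(\omega)$ is computable in polynomial time from $\omega$ and the numbers
$$c_j=\#\{u\in\{0,1\}^\mu:(\omega,c_1,\dots,c_{j-1},u)\in A\}<2^\mu,\qquad j=1,\dots,D.$$

Consider strings $w=(z_1,u_1,\dots,z_D,u_D)$, where each $z_j$ is a bit and each $u_j$ is a $\mu$-bit number. We give $w$ a key of $D$ digits in base $2^\mu+2$, most significant digit first. Before the first $j$ with $z_j=1$, digit $i$ is $u_i+1$. At that $j$, if it exists, the digit is $2^\mu+1$ if $(\omega,u_1,\dots,u_j)\in A$, and 0 otherwise. All later digits are 0.

Let $w^*=(0,c_1,\dots,0,c_D)$. A string that first differs from $w^*$ in block $j$ has a key that first differs in digit $j$. This digit is larger for $2^\mu-1-c_j$ blocks with $z_j=0$ and for $c_j$ blocks with $z_j=1$. Hence $w^*$ has strict rank
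$$k_0=1+(2^\mu-1)\sum_{j=1}^D2^{(\mu+1)(D-j)}.$$

Computing a key takes at most one query to $A$. This query is decided by comparing a $\#\mathsf P$ value $g(w)$ with a threshold; put $g(w)=0$ if there is no query. Append to $w$ a binary number $v$ long enough to hold any value of $g$, and let $\mathrm{key}(w,v)$ be the key computed with $v$ in place of $g(w)$. The score
$$\mathrm{key}(w,v)-(2^\mu+2)^D\,(g(w)-v)^2$$
is a $\mathsf{GapP}$ function. It equals the true key if $v=g(w)$, and it is negative otherwise. So $(w^*,g(w^*))$ has strict rank $k_0$ for the score.

Write the score as $g_+-g_-$, where $g_+\in\#\mathsf P$ and $g_-<2^L$ counts accepted strings of a fixed length $L$. Then $g_++(2^L-g_-)$ is a positive $\#\mathsf P$ function that induces the same order. Finally, let $r$ be the length of $(w,v)$, and encode $(w,v)$ as $\mathbf m$ by appending its bitwise complement. Let $\Phi$ count this positive function on such encodings and reject all other $\mathbf m$. □

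## 3 Complexity of Kth Partial MAP in Attractive Models

From the circuit $\Phi$ of Lemma 1 we construct an attractive model. The construction approximates $N$ by a model with interactions of both signs. It then removes the negative interactions, at the cost of adding a function of $|\mathbf m|$ alone.

We may assume that $\Phi$ has only AND and NOT gates. Extend $\mathbf y$ by a copy of each bit of $\mathbf m$ and by one bit for each gate, and let $\nu$ be its new length. The gates read the copies rather than $\mathbf m$ itself. Form the sum of the following penalties:

- $m_i+y-2m_iy$ for the copy $y$ of $m_i$;
- $yy'-2yy''-2y'y''+3y''$ for a gate $y''=y\wedge y'$;
- $1-y-y'+2yy'$ for a gate $y'=\neg y$;
- $1-y$ for the output $y$.

Each penalty is zero if its constraint holds and is a positive integer otherwise. In the sum, replace $\sum_im_i$ by $r$. The result has the form $Q=Q_0+\sum_{u\in\mathcal U}Q_uu$, where $\mathcal U$ is the set of all monomials $y_j$, $y_jy_{j'}$ with $j<j'$, and $m_iy_j$. If $|\mathbf m|=r$, then $Q(\mathbf m,\cdot)$ is non-negative and has exactly $N(\mathbf m)$ zeros. Consequently
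$$G(\mathbf m):=\sum_{\mathbf y}2^{-(\nu+2)Q(\mathbf m,\mathbf y)}\in\big[N(\mathbf m),\,N(\mathbf m)+\tfrac14\big]\qquad\text{when }|\mathbf m|=r.\tag{1}$$

Let $q=|\mathcal U|$. For a rational vector $\lambda$ indexed by $\mathcal U$, define
$$Z_\lambda(\mathbf m)=\sum_{\mathbf y}\prod_{u\in\mathcal U}\big(1+\lambda_u\,u(\mathbf m,\mathbf y)\big).$$
Then $G=2^{-(\nu+2)Q_0}Z_\alpha$ with $\alpha_u=2^{-(\nu+2)Q_u}-1$. For the all-ones vector $\mathbf 1$, the value $Z_{\mathbf 1}(\mathbf m)$ depends only on $|\mathbf m|$, by symmetry.

The next lemma combines polynomial interpolation with a telescoping identity that makes all coefficients positive. A related cancellation, in positive mixtures of few product distributions, is used by Chen and Moitra [11].

**Lemma 2.** *One can compute in polynomial time positive rationals $w_1,\dots,w_P$, rational vectors $\lambda^1,\dots,\lambda^P\in[0,2]^{\mathcal U}$ and a rational $C$ such that*
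$$\sum_{j=1}^Pw_jZ_{\lambda^j}=G+C\,Z_{\mathbf 1}.$$

*Proof.* The expression $Z_{\mathbf 1+\theta(\alpha-\mathbf 1)}$ is a polynomial in $\theta$ of degree at most $q$. Interpolate its value at $\theta=1$ from the points
$$\theta_j=\frac{j}{q\,(1+\max_u|\alpha_u-1|)},\qquad j=0,\dots,q.$$
This writes $G$ as a linear combination of functions $Z_\lambda$ with $\lambda\in[0,2]^{\mathcal U}$. The coefficients are rationals of polynomial length and do not depend on $\mathbf m$.

It remains to remove the negative coefficients. Number the monomials from 1 to $q$. For $\lambda\in[0,2]^{\mathcal U}$, put
$$\lambda[i]=(\lambda_1,\dots,\lambda_i,1,\dots,1),\qquad\lambda\langle i\rangle=(\lambda_1,\dots,\lambda_{i-1},2-\lambda_i,1,\dots,1).$$
Since $Z_\lambda$ is affine in each coordinate, $2Z_{\lambda[i-1]}=Z_{\lambda[i]}+Z_{\lambda\langle i\rangle}$. Multiplying by $2^{q-i}$ and summing over $i$ gives
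$$-Z_\lambda=-2^qZ_{\mathbf 1}+\sum_{i=1}^q2^{q-i}Z_{\lambda\langle i\rangle}.$$
Substitute this identity into every term with a negative coefficient. □

We now define the model. Put
$$\Lambda=P\,(1+\max_jw_j)\,2^\nu3^q,\qquad\eta=\frac1{8\Lambda^2}.$$
The variables are $\mathbf m$ and, for each $j\le P$, a switch $S_j$ and a private copy $\mathbf y^j$ of $\mathbf y$. Let
$$W_\Phi=4^{|\mathbf m|}\prod_{j=1}^P\Big[(\eta w_j)^{S_j}\;\eta^{2|\mathbf y^j|(1-S_j)}\prod_{u\in\mathcal U}(1+\lambda^j_u)^{u(\mathbf m,\mathbf y^j)}\Big].$$
Each interaction between two variables has weight $1+\lambda_u^j\ge1$ or $\eta^{-2}\ge1$. So $W_\Phi$ is attractive, and its description has polynomial length.

**Theorem 1.** ATTRACTIVE KTH PARTIAL MAP *is $\mathsf{FP}^{\mathsf{PP}^{\mathsf{PP}}}$-complete. More precisely, $\mathbf m^*$ has strict rank*
$$k=k_0+\sum_{j>r}\binom{2r}{j}$$
*for $W_\Phi$, and every other value $W_\Phi(\mathbf m)$ differs from $W_\Phi(\mathbf m^*)$ by a factor of at least $1+\eta/4$.*

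*Proof.* For membership, clear denominators, so that $W(\mathbf m)$ becomes a $\#\mathsf P$ function. Whether $(W(\mathbf m),\mathbf m)$ exceeds a given pair lexicographically is then decidable in $\mathsf P^{\mathsf{PP}}$. Whether at least $k$ assignments do so is decidable in $\mathsf{PP}^{\mathsf{PP}}$. Binary search over the pairs finds the answer.

For hardness, sum the $j$th bracket of $W_\Phi$ over $S_j$ and $\mathbf y^j$. The terms with $S_j=1$ contribute $\eta w_jZ_{\lambda^j}(\mathbf m)$. The term with $S_j=0$ and $\mathbf y^j=\mathbf 0$ contributes 1, because every monomial contains a $y$-variable. The other terms contribute at most $\eta^22^\nu3^q$ together.

Write this sum as $1+a_j$, and let $a=\sum_ja_j$. Then $0\le a\le\eta\Lambda\le\frac18$, and by Lemma 2,
$$0\le a-\eta(G+CZ_{\mathbf 1})\le\eta^2\Lambda.$$
We have $W_\Phi(\mathbf m)=4^{|\mathbf m|}V(\mathbf m)$, where $V=\prod_j(1+a_j)$ lies in $[1+a,\,1+a+a^2]$. Thus $1\le V\le2$, and
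$$0\le V-1-\eta(G+CZ_{\mathbf 1})\le2\eta^2\Lambda^2=\eta/4.\tag{2}$$

If $|\mathbf m|>|\mathbf m'|$, then $W_\Phi(\mathbf m)\ge2W_\Phi(\mathbf m')$. If $|\mathbf m|=|\mathbf m'|=r$ and $N(\mathbf m)>N(\mathbf m')$, then $Z_{\mathbf 1}$ has the same value at both assignments. In that case (1) and (2) give $V(\mathbf m)-V(\mathbf m')\ge\eta/2$, so the ratio is at least $1+\eta/4$. The theorem now follows from Lemma 1. □

For $k=1$ the situation is different. We record the standard argument for comparison.

**Proposition 1.** *In an attractive model, an assignment maximising $W(\mathbf m)$ can be found in $\mathsf{FP}^{\mathsf{PP}}$.*

*Proof.* The function $W$ is log-supermodular, and summing out variables preserves this property [12]. So $-\ln W(\mathbf m)$ is submodular. For $\delta>0$, the function $-\ln W(\mathbf m)-\delta|\mathbf m|^2$ satisfies the submodular inequality with slack at least $2\delta$ on incomparable pairs. It therefore stays submodular when its values are rounded to within $\delta/2$. For a suitable $\delta$ of polynomial length, any minimiser of the rounded function maximises $W$. The rounded values are computable with a $\mathsf{PP}$ oracle, and a submodular function can be minimised in polynomial time from its values [13]. □

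In $\mathcal B_{\rm ex}$, both $p$ and $1-p$ have determinant $4/25>0$. Hence any evidence leaves an attractive distribution on the unobserved causes, and Proposition 1 applies whenever the explanation nodes are causes.

## 4 Complexity of Kth Partial MAP in a Given Network

Let $\mathcal B$ be an $(\varepsilon,\gamma)$-dense network with $n$ causes. Let $W$ be an attractive model with $s\ge2$ variables, and let $b\ge2$ be an integer with $|h_i|,J_{ij}\le b$ for all $i,j$. We construct evidence under which $s$ causes of $\mathcal B$ are distributed almost exactly as $W$. Approximating one spin system by gadgets in another is an established technique [14,15]. The difference here is that the gadgets must be found in $\mathcal B$ and adjusted by observations only.

We observe only causes and findings. Unobserved nodes other than causes thus sum to 1 and can be ignored.

**A graph on the causes.** For each of the at least $n^{1+\varepsilon}$ pairs in the definition of density, fix a regular common finding. Keep each cause with probability $\frac12$. Say that a pair survives if both its members are kept and no other parent of its finding is kept. This has probability at least $2^{-d}$. By the method of conditional expectations, we can choose the kept causes deterministically so that at least $2^{-d}n^{1+\varepsilon}$ pairs survive.

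Observe every cause that is not kept, at a value of positive prior probability. The surviving pairs are the edges of a graph $H$. Each edge has a finding of its own, which now depends on the two endpoints only.

Dense graphs contain large complete subdivisions with short paths [16,17]. We need to find one efficiently, and we do so by ball growing in the manner of Kostochka and Pyber [18].

**Lemma 3.** *There are constants $\ell,c_0$ with the following property. Let $t\ge2$ and $n\ge t^{c_0}$. In any graph with at most $n$ vertices and at least $2^{-d}n^{1+\varepsilon}$ edges, one can find in polynomial time $t$ vertices, called hubs, and a path of length at most $\ell$ between every two hubs. The interiors of these paths are pairwise disjoint and contain no hub.*

*Proof.* Put
$$R=\lceil10/\varepsilon\rceil,\quad\rho=\lceil4R/\varepsilon\rceil,\quad\ell=4\rho+2,\quad g=\lceil n^{\varepsilon/10}\rceil,\quad\Delta_i=2^{-d}n^\varepsilon(4n^{1/\rho})^{-i}.$$
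For $i\le R$ we have $\Delta_i\ge2^{-d}4^{-R}n^{3\varepsilon/4}$.

In stage $i$ we hold a non-empty subgraph $H_i$ with at most $n/g^i$ vertices and minimum degree at least $\Delta_i$. A graph of average degree at least $2\Delta$ yields a subgraph of minimum degree at least $\Delta$ by repeated deletion of low-degree vertices. This gives $H_0$. Stage $R$ cannot be reached, since $H_R$ would have at most one vertex.

In stage $i$, choose a set $A$ of $a=tg$ vertices and put $S=A$. We perform at most $\ell t^2a^2$ rounds, each of which adds at most $\ell t$ vertices to $S$. For sufficiently large $c_0$ we therefore always have
$$|S|+a=O(t^5n^{\varepsilon/5})\le\Delta_i/2.$$
In a round, choose distinct neighbours $X'\notin S$ for the vertices $X\in A$. Among these neighbours, choose a maximal set of *centres* at pairwise distance more than $2\rho$ in $H_i-S$.

Suppose that there are at least $g$ centres. Their balls of radius $\rho$ in $H_i-S$ are disjoint, so one of them has at most $n/g^{i+1}$ vertices. Let $B_0\subseteq\dots\subseteq B_\rho$ be the balls around its centre. For some $j<\rho$ we have $|B_{j+1}|\le n^{1/\rho}|B_j|$. Each vertex of $B_j$ has at least $\Delta_i/2$ neighbours in $B_{j+1}$. So $B_{j+1}$ has average degree at least $2\Delta_{i+1}$, and we start stage $i+1$ inside it.

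Otherwise, some centre is within distance $2\rho$ of $t$ of the vertices $X'$. Call the corresponding $t$ vertices of $A$ the *group* of the round. Add to $S$ the vertices of shortest paths from their neighbours $X'$ to the centre. Any two members of the group are now joined by a path of length at most $\ell$ whose interior was added in this round.

For each pair in $A$, count the groups that have contained it so far. Stop when every pair of the current group has count at least $\ell t^2$. Every round in which we do not stop raises a count that is below $\ell t^2$. Unless a new stage begins, we therefore stop within $\ell t^2a^2$ rounds.

Take the last group as the hubs. Each pair of hubs has $\ell t^2$ paths whose interiors are pairwise disjoint and avoid $A$. Choose one path per pair greedily. Earlier choices occupy fewer than $\ell t^2$ interior vertices, so a path is always available. □

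We apply Lemma 3 to $H$ with $t=\lfloor n^{1/c_0}\rfloor$. The first $s$ hubs $X_1,\dots,X_s$ will represent the variables of $W$. A hub is *fresh* if it has not yet been used for any purpose. We use the paths between hubs in two ways.

**Links.** Let $p$ be the table of the finding on an edge of $H$. After renaming values, regularity gives $|p_{00}-p_{01}|\ge\gamma$ and $|p_{00}-p_{10}|\ge\gamma$. Renaming affects only the signs of determinants. The identity
$$(1-p_{00})\det p+p_{00}\det(1-p)=-(p_{00}-p_{01})(p_{00}-p_{10}),$$
in which $1-p$ is taken entrywise, shows that one of the two outcomes of the finding has a likelihood matrix with determinant at least $\gamma^2$ in absolute value. Fix such an outcome for every edge.

To *link* hubs $X$ and $Z$, observe these outcomes along their path. Summing out the interior causes gives a matrix $L_{XZ}(x,z)$. It is a product of at most $\ell$ likelihood matrices, alternating with the diagonal matrices of the interior priors. With $\beta=\gamma^{4\ell}$, we obtain
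$$\beta\le L_{XZ}(x,z)\le1,\qquad|\det L_{XZ}|\ge\beta.\tag{3}$$
We have no control over the sign of this determinant.

**Pushes.** To *push* a hub $X$, take a fresh hub and let $Y$ be the neighbour of $X$ on the path to it. Observe $Y$ at a value $y$ with $|p(1,y)-p(0,y)|\ge\gamma$, and observe the finding of the edge $XY$. One outcome multiplies the odds of $X$ by a factor in $[1+\gamma,1/\gamma]$, and the other by a factor in $[\gamma,1/(1+\gamma)]$. In $\mathcal B_{\rm ex}$, for example, $y=0$ gives the factors $9/5$ and $1/5$.

By pushing in the required direction until the interval below is first reached, we get:

(P) *For any rational $\theta>0$, some $O((1+|\ln\theta|)/\gamma)$ pushes multiply the odds of $X$ by a factor in $[\gamma\theta,\theta]$.*

**Tuners.** Pushes are coarse. To obtain fine adjustments, we push an intermediate hub until one of its values is very unlikely.

A *tuner* is a hub $Z$ that is linked to one hub $X$, or to two hubs $X,Y$ with $\det L_{XZ}\det L_{YZ}>0$. Let $\lambda$ be the prior odds of $Z$ multiplied by the factors of its pushes. Put
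$$u_x=\frac{L_{XZ}(x,1)}{L_{XZ}(x,0)},\qquad v_y=\frac{L_{YZ}(y,1)}{L_{YZ}(y,0)}.$$
Up to a constant, summing out $Z$ gives the factor
$$L_{XZ}(x,0)\,(1+\lambda u_x)\qquad\text{or}\qquad L_{XZ}(x,0)\,L_{YZ}(y,0)\,(1+\lambda u_xv_y),$$
respectively. By (3), both $u_x$ and $|u_1-u_0|$ lie in $[\beta,1/\beta]$, and $u_1-u_0$ has the sign of $\det L_{XZ}$. The same holds for $v$.

In the first case, the coefficient of $x$ in $\ln(1+\lambda u_x)$ has the sign of $\det L_{XZ}$ and absolute value $\ln(1+\delta)$. In the second case, the coefficient of $xy$ in the logarithm of the factor is $\ln(1+\delta)$. Here
$$\delta=\frac{\lambda|u_1-u_0|}{1+\lambda\min(u_0,u_1)}\qquad\text{or}\qquad\delta=\frac{\lambda(u_1-u_0)(v_1-v_0)}{(1+\lambda u_0v_1)(1+\lambda u_1v_0)},$$
respectively. We call $\ln(1+\delta)$ the *contribution* of the tuner.

Given a rational $\tau\in(0,1]$, use (P) to make $\lambda\in[\gamma\beta^2\tau,\beta^2\tau]$. The denominators above then lie in $[1,4]$, so $\delta\in[\gamma\beta^4\tau/4,\tau]$. The contribution therefore lies in
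$$[\kappa\tau,\tau],\qquad\text{where }\kappa=\gamma\beta^4/8.\tag{4}$$

Let $B=b+1/\gamma$ and $T=\lceil2(B+b)/\kappa\rceil+2$. We claim:

(T) *Any $T$ tuners can be pushed so that their total contribution is within $2^{-b}$ of a prescribed target in $[0,B]$, given as the logarithm of a rational number.*

To see this, put $\zeta=2^{-b}/T$ and treat the tuners in turn. Let $R$ be the target minus the contributions so far. Compute a rational $\tilde R\in[R-\zeta,R]$, and apply (4) with $\tau=\max(\zeta,\min(\tilde R,1))$.

As long as $R\ge2\zeta$, a step decreases $R$ by at least $\kappa\min(R,1)/2$. So $R\le1$ after $\lceil2B/\kappa\rceil$ steps, and $R\le\max(e^{-b},2\zeta)\le2^{-b}$ after $\lceil2b/\kappa\rceil$ further steps. In the other direction, either $\tau=\zeta$ or $\tau\le R$, so a step leaves a remainder of at least $\min(0,R-\zeta)$. The final remainder is thus at least $-T\zeta=-2^{-b}$. This proves (T).

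**Aligning the signs.** Every pair $X_i,X_j$ needs $T$ tuners whose two links have determinants of equal sign. We obtain them by a simple form of dependent random choice [19].

Take a pool of $s^4T$ fresh hubs. For $Z$ in the pool, let $\sigma_i(Z)$ be the sign of $\det L_{X_iZ}$. Each pair $i<j$ splits the pool into two classes, according to the value of $\sigma_i(Z)\sigma_j(Z)$. There are fewer than $s^2$ classes in all, so the classes with fewer than $s^2T$ members do not cover the pool. Choose $Z_0$ outside all of them.

Exchange the names of the two values of $X_i$ whenever $\sigma_i(Z_0)<0$. This reverses $\sigma_i$ on the whole pool. Afterwards, each pair $i<j$ has at least $s^2T$ hubs with $\sigma_i\sigma_j=1$. We can therefore assign $T$ such hubs to each pair, without using any hub twice.

**Setting the coefficients.** For each pair $i<j$, link its $T$ hubs to $X_i$ and $X_j$. Use (T) to bring the coefficient of $x_ix_j$ within $2^{-b}$ of $J_{ij}$. This also creates linear terms, which we can compute and which we correct next.

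For each $i$, take $2T$ fresh hubs. Select $T$ of them for which $\det L_{X_iZ}$ has a common sign $\sigma$, and link them to $X_i$. Let $h$ be the coefficient of $x_i$ contributed by the prior of $X_i$, by the pair tuners, and by the $T$ new factors $L_{X_iZ}(x_i,0)$.

Push $X_i$ according to (P), with $\theta=e^{h_i-h}$ if $\sigma=1$ and $\theta=e^{h_i-h}/\gamma$ if $\sigma=-1$. The updated coefficient satisfies $\sigma(h_i-h)\in[0,\ln(1/\gamma)]$. Now use (T) on the new tuners to close this gap to within $2^{-b}$. These steps change no other coefficient. Let $\mathbf e$ be the collection of all observations made.

**Lemma 4.** *There is a constant $c_1$ such that, if $n\ge(sb/\gamma)^{c_1}$, the construction can be carried out in polynomial time. With the values of $X_1,\dots,X_s$ named as above, there is a constant $C'$ such that*
$$\big|\ln\Pr(\mathbf x,\mathbf e)-\ln W(\mathbf x)-C'\big|\le s^22^{-b}\qquad\text{for all }\mathbf x\in\{0,1\}^s.$$

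*Proof.* Distinct links and pushes use distinct paths, and these have disjoint interiors and distinct findings. The only hubs that a push can observe are fresh ones. Each tuner is linked to at most two of the $X_i$ and to no other hub.

Summing out the intermediate nodes therefore gives a positive constant times the priors of the $X_i$, their push factors, and the tuner factors displayed above. The logarithm of this product is a quadratic polynomial in $\mathbf x$. It has at most $s^2$ non-constant coefficients, each within $2^{-b}$ of the corresponding coefficient of $\ln W$.

We next count hubs. The number $T$ is polynomial in $b$ and $1/\gamma$, and there are at most $s^2T$ tuners. Since always $\tau\ge\zeta$, a tuner needs $O((b+\ln T+\ln(1/\gamma))/\gamma)$ pushes. Each $X_i$ has at most $sT$ links, and each link changes its linear coefficient by $O(\ln(1/\beta))$. So $X_i$ needs $O((b+sT\ln(1/\beta))/\gamma)$ pushes. The total number of hubs is thus polynomial in $sb/\gamma$, and is at most $t$ for sufficiently large $c_1$.

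Finally, every coefficient and every remainder is the logarithm of an explicitly computed rational number of polynomial length. All the required approximations take polynomial time. □

We can now state the main result.

**Theorem 2.** *Fix $d$ and $\varepsilon$. For every $f\in\mathsf{FP}^{\mathsf{PP}^{\mathsf{PP}}}$ there are a constant $c$ and two polynomial-time algorithms with the following property. Let $\omega$ be an input of length $l$, and let $\mathcal B$ be any $(\varepsilon,\gamma)$-dense network with at least $((l+2)/\gamma)^c$ causes.*

1. *From $(\omega,\mathcal B,\gamma)$, the first algorithm computes a query $(\mathbf M,\mathbf e,k)$. The set $\mathbf M$ consists of causes, and $\mathbf M$ and $k$ depend only on $\mathcal B$, $\gamma$ and $l$.*
2. *Some explanation has strict rank $k$ for this query in $\mathcal B$. From this explanation and $(\omega,\mathcal B,\gamma)$, the second algorithm computes $f(\omega)$.*

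*In particular, fix $\gamma$ and let $(\mathcal B_n)$ be any sequence of networks such that $\mathcal B_n$ has $n$ causes, is computable in time polynomial in $n$, and is $(\varepsilon,\gamma)$-dense for large $n$. Then* KTH PARTIAL MAP *restricted to this sequence is $\mathsf{FP}^{\mathsf{PP}^{\mathsf{PP}}}$-complete.*

*Proof.* Membership is shown in [2]; the binary search in the proof of Theorem 1 also applies.

For hardness, compute the model $W_\Phi$ and the numbers $\eta$ and $k$ of Theorem 1, and list the $2r$ variables of $\mathbf m$ first. Let $s$ be the number of variables of $W_\Phi$. Choose $b\ge2$ so that it bounds all $|h_i|$ and $J_{ij}$ and satisfies $s^22^{-b}\le\eta/20$. Both $s$ and $b$ are polynomially bounded in $l$, so Lemma 4 applies when $c$ is large enough.

Take the evidence $\mathbf e$ of that lemma, and let $\mathbf M=\{X_1,\dots,X_{2r}\}$. The hubs depend only on $\mathcal B$ and $\gamma$, while $r$ and $k$ depend only on $l$.

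The bound in Lemma 4 is preserved when $X_{2r+1},\dots,X_s$ are summed out. So the logarithm of $\Pr(\mathbf m,\mathbf e)/\Pr(\mathbf m^*,\mathbf e)$ differs from that of $W_\Phi(\mathbf m)/W_\Phi(\mathbf m^*)$ by at most $\eta/10<\ln(1+\eta/4)$. By Theorem 1, no explanation changes its position relative to $\mathbf m^*$, which thus has strict rank $k$. The second algorithm recomputes the naming of the values and decodes $\mathbf m^*$ by Lemma 1.

For the last statement, apply this to $\mathcal B_n$ with $n$ a sufficiently large polynomial in $l$. □

The theorem applies to $\mathcal B_{\rm ex}$. There, the best explanation over a set of causes is found in $\mathsf{FP}^{\mathsf{PP}}$, whereas finding the $k$th is $\mathsf{FP}^{\mathsf{PP}^{\mathsf{PP}}}$-complete. It also applies to random and randomly perturbed tables, provided that the query is chosen after the tables are drawn.

**Corollary 1.** *Take a graph with $n\ge2^{2/\varepsilon}$ causes in which at least $n^{1+\varepsilon}$ pairs of causes share a finding. Draw its table entries as independent rational numbers, each of which lies in any given interval of length $2\gamma$ with probability at most $\pi$. With probability at least $1-4^{d+1}\pi$, the network is $(\varepsilon/2,\gamma)$-dense, so that Theorem 2 applies with $\varepsilon/2$.*

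*Proof.* Fix a common finding for each pair. The three nodes involved are regular if their entries lie in $[\gamma,1-\gamma]$ and the entries of the finding differ pairwise by at least $\gamma$. This fails with probability at most
$$\Big(4+2^{d+1}+\tbinom{2^d}{2}\Big)\pi\le2\cdot4^d\pi.$$
By Markov's inequality, more than half of the pairs fail with probability at most $4^{d+1}\pi$. □

The hypotheses of Theorem 2 cannot simply be dropped, unless $\mathsf{FP}^{\mathsf{PP}^{\mathsf{PP}}}=\mathsf{FP}^{\mathsf{PP}}$. Consider three kinds of two-layer network with two parents per finding.

- The causes form separate groups of size $\lceil\log n\rceil$, with a regular finding for every pair within a group. This gives $\Theta(n\log n)$ pairs, so $n^{1+\varepsilon}$ cannot be replaced by $n$.
- Every pair has a finding, but each finding is the deterministic exclusive-or of its parents.
- Every pair has a finding, but each finding ignores one of its parents.

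In all three cases $\Pr(\mathbf m,\mathbf e)$ is computable in polynomial time. Binary search then places Kth Partial MAP in $\mathsf{FP}^{\mathsf{PP}}$.

Our reduction also reads the probabilities to high precision. The last proposition shows that some such dependence is necessary. We use two known results. Every $\#\mathsf P$ function can be approximated deterministically within a factor $1+1/\mathrm{poly}$ in polynomial time with a $\Sigma_2^p$ oracle [20]. Moreover, $\#\mathsf P^{\mathsf{PH}}\subseteq\mathsf{FP}^{\#\mathsf P}$ [21].

**Proposition 2.** *Suppose that $\mathbf M$ consists of causes, that $\Pr(\mathbf m,\mathbf e)>0$ for all $\mathbf m$, and that $1/\delta$ is given in unary. In $\mathsf{FP}^{\mathsf{PP}}$ one can find an explanation that has strict rank $k$ in some network obtained by changing the prior log-odds of each node of $\mathbf M$ by at most $\delta$.*

*Proof.* By [20], there is a function in $\mathsf{FP}^{\Sigma_2^p}$ that approximates $\Pr(\mathbf m,\mathbf e)$ within a factor $e^{\delta/4}$. Let $\hat{\mathbf m}$ be the $k$th explanation in the order of the approximate values, with ties broken lexicographically. By binary search and [21], it can be found in $\mathsf{FP}^{\mathsf{PP}}$.

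Shift the log-odds of the $i$th explanation node by $z_i$ in favour of $\hat m_i$. The logarithm of $\Pr(\mathbf m,\mathbf e)/\Pr(\hat{\mathbf m},\mathbf e)$ then decreases by $\sum_{i:m_i\ne\hat m_i}z_i$. If all $z_i$ lie in $(\delta/2,\delta)$, at most $k-1$ explanations are more probable than $\hat{\mathbf m}$. If all lie in $(-\delta,-\delta/2)$, at least $k-1$ are.

Each $\mathbf m\ne\hat{\mathbf m}$ ties with $\hat{\mathbf m}$ on a hyperplane of vectors $\mathbf z$. These hyperplanes are distinct, since their normals are distinct non-zero 0/1 vectors. A generic segment between the two boxes crosses them one at a time, and each crossing changes the rank of $\hat{\mathbf m}$ by one. The segment therefore meets an open set on which $\hat{\mathbf m}$ has strict rank $k$. This set contains points with rational priors. □

Hence a query of this kind whose answer is the same throughout an inverse-polynomial neighbourhood of the network can be answered in $\mathsf{FP}^{\mathsf{PP}}$. Theorem 2 gives hard queries for each network in such a neighbourhood of a dense network, but unless the two classes coincide, these queries must vary with the network.

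## 5 Conclusion

The $\mathsf{FP}^{\mathsf{PP}^{\mathsf{PP}}}$-completeness of Kth Partial MAP does not depend on a specially designed network. It holds for every efficiently constructible sequence of binary two-layer networks of bounded in-degree that are polynomially dense and non-degenerate, and evidence alone suffices to encode the input. It persists when all interactions are positive, although the best explanation is then found one level lower in the counting hierarchy.

The result is asymptotic, and we have made no attempt to reduce the exponent $c$. Our queries observe some causes, leave findings unobserved, and rely on intermediate nodes for fine adjustment. The proof therefore gives no corresponding statement for Kth MPE. It remains open whether such a statement holds, whether evidence on findings alone suffices, and which sparse networks share the property established here.
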